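# A Short Convergence Proof for the Active Set Modified Polak–Ribière–Polyak Method

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we give a short and self-contained proof of the global convergence theorem of Cheng and Li for their active set modified Polak–Ribière–Polyak method for bound constrained optimization. To keep the iterates feasible, the projected point accepted by the line search is taken as the next iterate. The proof consists of a sign check on limits of the search directions and a continuity argument at one fixed steplength. It requires only a continuously differentiable objective function and a bounded level set. Under these conditions, it shows that the whole sequence of directions tends to zero and that every accumulation point of the iterates is stationary.

**Keywords** Bound constrained optimization · Conjugate gradient method · Global convergence

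## 1 Introduction

Minimization over a box is a basic problem of nonlinear programming, both in its own right and as a building block of methods for general constraints. Accounts of the subject can be found in [1, 2].

Active set methods estimate which variables lie on their bounds at a solution and treat the other variables as unconstrained. Facchinei, Júdice, and Soares [3] introduced an estimate that can change many indices at once. Cristofari et al. [4] used a related estimate in a two-stage truncated Newton method whose limit points are all stationary.

Conjugate gradient methods are a natural choice for the free variables of a large problem. In the unconstrained case, Zhang, Zhou, and Li [5] proposed a modified Polak–Ribière–Polyak (PRP) method that always generates descent directions. Li and Zhou [6] studied its strong convergence under the standard Armijo rule. For a different PRP-type method with a Wolfe line search, Li, Ni, and Zhang [7] proved convergence without a Lipschitz continuous gradient.

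Cheng and Li [8] combined the estimate of [3] with the direction of [5]. Their main result [8, Theorem 3.1] states that the search directions satisfy $\liminf_{k\to\infty}\|d^k\|=0$ if the level set is bounded and the gradient is Lipschitz continuous near it. Their proof uses a quantitative descent inequality adapted from [3], a bound on the directions, a mean value estimate at the last rejected steplength, and a characterization of stationary points by $d^k=0$. We know of no other proof of this theorem.

In this paper, we prove the theorem from one elementary lemma. Once the conjugate gradient correction is removed, every nonzero limit of the directions is a feasible descent direction, as the signs of its components show. The correction tends to zero. Hence, near a nonzero limit, one fixed steplength passes the line search test, which is impossible because the steps tend to zero. No descent constant, mean value estimate or Lipschitz constant is needed. For a continuously differentiable function with a bounded level set, we obtain the stronger conclusion $\lim_{k\to\infty}\|d^k\|=0$. The update formula printed in [8] omits a projection that is needed for feasibility. We include it, and our result covers every run of the printed method that stays feasible (see Remark 2.1).

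Two of the ideas we use are known. The first is that the PRP direction falls back to steepest descent after a short step. This was observed by Powell [9], and the estimate by which we bound the directions comes from [5] and [8, Lemma 3.1]. The second is the transfer of a strict decrease from a limit point to nearby iterates, which is the classical device of Zangwill [10] and Polak [11]. Our contribution is the lemma that makes this device apply to the present method, whose direction depends discontinuously on the iterate. No result from the literature is used without proof.

Section 2 describes the method and proves the lemma. Section 3 contains the convergence proof, and Sect. 4 closes the paper.

## 2 Motivation and Properties

We write $\|\cdot\|$ for the Euclidean norm and $w_I$ for the subvector of $w$ with indices in $I$. The problem is

$$\min f(x),\qquad x\in\Omega:=\{x\in\mathbb R^n:\ l\le x\le u\}, \tag{1}$$

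where $\Omega$ is nonempty, infinite bounds are allowed, and $f$ is continuously differentiable on an open set containing $\Omega$. Let $g$ be the gradient of $f$ and $P_\Omega$ the projection onto $\Omega$. A point $x\in\Omega$ is stationary for (1) iff the continuous function

$$r(x):=P_\Omega(x-g(x))-x$$

vanishes at $x$. We call $d$ a *feasible descent direction* at $x$ if $x+td\in\Omega$ for all small $t>0$ and $g(x)^Td<0$.

Let $a_i,b_i$ be nonnegative continuous functions on $\Omega$ such that $a_i(x)>0$ when $x_i=l_i$, and $b_i(x)>0$ when $x_i=u_i$. The index sets of [3] are

$$L(x):=\{i: x_i-l_i\le a_i(x)g_i(x)\},\qquad U(x):=\{i: u_i-x_i\le -b_i(x)g_i(x)\},$$

and $F(x):=\{1,\dots,n\}\setminus(L(x)\cup U(x))$. Define

$$p_i(x):=\begin{cases} l_i-x_i, & i\in L(x),\\ u_i-x_i, & i\in U(x),\\ -g_i(x), & i\in F(x).\end{cases} \tag{2}$$

If $i\in L(x)$, then $a_i(x)>0$, since $a_i(x)=0$ would force $x_i=l_i$. Hence $g_i(x)\ge0$. In the same way, $g_i(x)\le 0$ for $i\in U(x)$. An index in both sets therefore has $g_i(x)=0$ and $l_i=x_i=u_i$, so (2) is unambiguous. Moreover, $r_i(x)$ is the point of $[l_i-x_i,u_i-x_i]$ nearest to $-g_i(x)$. In each of the three cases it lies between $0$ and $p_i(x)$, and so

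$$\|r(x)\|\le\|p(x)\|. \tag{3}$$

At an iterate $x^k\in\Omega$, let $g^k:=g(x^k)$ and $I:=\{i\in F(x^k): l_i<x_i^k<u_i\}$. This is the set denoted by $F^{*k}$ in [8]. The direction defined by formulas (3)–(6) of [8] is

$$d^k:=p(x^k)+e^k, \tag{4}$$

where the correction $e^k$ depends on a constant $\epsilon>0$. If $k=0$ or $\|g_I^{k-1}\|\le\epsilon$, then $e^k:=0$. Otherwise, $e^k$ vanishes outside $I$ and

$$e_I^k:=\frac{\big((g_I^k)^Ty_I^{k-1}\big)\,d_I^{k-1}-\big((g_I^k)^Td_I^{k-1}\big)\,y_I^{k-1}}{\|g_I^{k-1}\|^2},\qquad y^{k-1}:=g^k-g^{k-1}.$$

In either case $(g^k)^Te^k=0$, and the Cauchy–Schwarz inequality gives, for $k\ge1$,

$$\|e^k\|\le c_k\|d^{k-1}\|,\qquad c_k:=2\epsilon^{-2}\|g^k\|\,\|g^k-g^{k-1}\|. \tag{5}$$

The map $p$ need not be continuous. The following lemma takes the place of continuity.

**Lemma 2.1** *Let $z^k\in\Omega$, $z^k\to x$ and $p(z^k)\to d\ne0$. Then $d$ is a feasible descent direction at $x$.*

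*Proof* It suffices to show that, for each $i$,

$$d_i<0\ \Rightarrow\ x_i>l_i,\ g_i(x)>0;\qquad\qquad d_i>0\ \Rightarrow\ x_i<u_i,\ g_i(x)<0.$$

The two implications are symmetric, so let $d_i<0$. For large $k$ we have $p_i(z^k)<0$, and hence $i\notin U(z^k)$. If $i\in L(z^k)$ for infinitely many $k$, then in the limit

$$0<-d_i=x_i-l_i\le a_i(x)g_i(x),$$

which gives both inequalities. Otherwise $i\in F(z^k)$ for all large $k$, and in the limit

$$g_i(x)=-d_i>0,\qquad x_i-l_i\ge a_i(x)g_i(x).$$

This excludes $x_i=l_i$, because $a_i(x)$ would then be positive. □

For a constant $\delta>0$, the line search is based on the function

$$\Phi_t(x,d):=f(P_\Omega(x+td))-f(x)+\delta t^2\|d\|^2,$$

which is continuous on $\Omega\times\mathbb R^n$ for each fixed $t$. If $d$ is a feasible descent direction at $x$, then the projection is inactive for small $t$, and

$$\Phi_t(x,d)=t\,g(x)^Td+o(t)<0\quad\text{for all small } t>0. \tag{6}$$

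The method of Cheng and Li can now be stated.

**Algorithm 2.1** (APRP)

- Step 0. Choose $x^0\in\Omega$, constants $\beta,\delta,\epsilon>0$ and $\rho\in\,]0,1[$, and a tolerance $\epsilon_1\ge0$. Set $k:=0$.
- Step 1. Stop if $\|r(x^k)\|\le\epsilon_1$.
- Step 2. Form $d^k$ by (4).
- Step 3. Let $\alpha^k$ be the largest $t\in\{\beta\rho^j: j=0,1,\dots\}$ with $\Phi_t(x^k,d^k)\le0$.
- Step 4. Set $x^{k+1}:=P_\Omega(x^k+\alpha^kd^k)$.
- Step 5. Increase $k$ by one and return to Step 1.

**Remark 2.1** In [8], Step 3 is as above, but Step 4 is printed as $x^{k+1}:=x^k+\alpha^kd^k$. That paper states and uses that all iterates lie in $\Omega$, and on any such run the two formulas coincide. In general the projection is necessary. Take $f(x)=x$, $\Omega=[0,1]$, $a_1=b_1=\delta=1/4$, $\beta=1$, $\epsilon_1<1/2$ and $x^0=1/2$. Then $d^0=-1$ and $\alpha^0=1$. The printed formula gives $x^1=-1/2\notin\Omega$, from which no steplength can pass the test, since $f(x^1)<\min_\Omega f$.

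**Remark 2.2** Algorithm 2.1 is well defined. If it does not stop at $x^k$, then $p(x^k)\neq0$ by (3). Lemma 2.1, applied to a constant sequence, shows that $p(x^k)$ is a feasible descent direction at $x^k$. So is $d^k$, because $e^k$ is orthogonal to $g^k$ and moves only variables that lie strictly between their bounds. By (6), the steplength in Step 3 exists.

## 3 Convergence Analysis

We need only the first of the two conditions in [8, Assumption 3.1].

**Assumption 3.1** The set $D:=\{x\in\Omega: f(x)\le f(x^0)\}$ is bounded.

The next theorem contains [8, Theorem 3.1].

**Theorem 3.1** *Let Assumption 3.1 hold. If Algorithm 2.1 generates an infinite sequence $\{x^k\}$, then*

$$\lim_{k\to\infty}\|d^k\|=0\qquad\text{and}\qquad\lim_{k\to\infty}\|r(x^k)\|=0. \tag{7}$$

*In particular, every accumulation point of $\{x^k\}$ is stationary for (1), and the algorithm stops after finitely many iterations whenever $\epsilon_1>0$.*

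*Proof* Steps 3 and 4 give $f(x^{k+1})\le f(x^k)-\delta\|\alpha^kd^k\|^2$. Thus the iterates stay in the compact set $D$, the values $f(x^k)$ converge, and

$$\|x^{k+1}-x^k\|\le\alpha^k\|d^k\|\to0. \tag{8}$$

Since $g$ is bounded and uniformly continuous on $D$, it follows that $c_k\to0$ in (5). By (2), $\|p\|$ is bounded on $D$ by some constant $C$. Hence, for all large $k$,

$$\|d^k\|\le C+\tfrac12\|d^{k-1}\|\le\max\{2C,\|d^{k-1}\|\}.$$

So $\{d^k\}$ is bounded, and (5) gives $e^k\to0$.

Suppose that $d^k\not\to0$. Then $(x^k,d^k)\to(x,d)$ with $d\ne0$ along an infinite index set $K$, and $p(x^k)=d^k-e^k\to d$ along $K$. By Lemma 2.1 and (6), we can fix $t=\beta\rho^j$ with $\Phi_t(x,d)<0$. By continuity, $\Phi_t(x^k,d^k)<0$ for all large $k\in K$, so Step 3 gives $\alpha^k\ge t$ for these $k$. Now (8) forces $d=0$, a contradiction.

Therefore $d^k\to0$, and (3) yields $\|r(x^k)\|\le\|d^k-e^k\|\to0$. This proves (7). The remaining claims follow from the continuity of $r$ and from Step 1. □

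**Remark 3.1** The argument in [8] applies the mean value theorem at the last rejected trial point $x^k+\rho^{-1}\alpha^kd^k$, which is taken there to be feasible. Justifying this requires control of the largest feasible steplength as $k$ varies. In the proof above, feasibility of a direction is needed only at the limit $x$. The trial points at the iterates may leave $\Omega$, since the projection is part of the continuous function $\Phi_t$.

## 4 Conclusions

We have proved the global convergence of the active set modified PRP method of Cheng and Li, with feasible iterates, from a sign check and the continuity of the line search test. For a continuously differentiable objective function with a bounded level set, the directions tend to zero along the whole sequence and all accumulation points are stationary. The convergence argument uses the PRP formula only through the bound (5). It therefore applies to any other correction that satisfies such a bound with $c_k\to0$ and for which the line search terminates.
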